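# How Long Can Best-Reply Learning Take in Large Anonymous Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

A large population of stage learners approaches equilibrium whenever all approximate best-reply sequences converge. We determine how long such sequences can be. Consider random-matching games with $k$ actions in which every $\eta$-best-reply sequence converges. The worst-case convergence time of an $\eta/2$-best-reply sequence is
$$\exp\Big(\Theta\big(\min\{k,\ \eta^{-2}\log^2(2+k\eta^2)\}\big)\Big),$$
and the lower bound holds even for exact best replies. We also show that stage learners themselves can stay far from equilibrium for $k^{\Omega(\log k)}$ stages when $\eta$ is an absolute constant. This too is optimal.

## 1. Introduction

A system designer who leaves agents to learn needs to know how long the learning will take. Kash, Friedman, and Halpern [16] give a guarantee that holds even with infinitely many agents. Their *stage learners* keep one action for a stage, explore occasionally, and then adopt the action that did best. A population of these learners tracks an approximate best-reply sequence. If all such sequences converge, the population gets close to equilibrium after finitely many stages.

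How many? It is observed in [16] that exact best replies in a generic $k$-action game need at most $k$ steps, since the whole population moves from one action to the next. But learners cannot separate actions whose payoffs are nearly equal. The population then splits among several actions, and the set of actions in use can serve as a memory.

It is not clear that this memory can be put to work. The hypothesis of [16] requires *every* sequence to converge. An adversary may drop any of the approximate best replies and reweight the rest at every step, and must still be unable to produce a cycle.

In Section 3 we show that the memory nevertheless holds $\Theta(\eta^{-2}\log^2k)$ bits when the tolerance $\eta$ is small but at least $k^{-0.49}$. The worst-case convergence time in this range is $k^{\Theta(\log k/\eta^2)}$. For $\eta\le k^{-1/2}$ it is $2^{\Theta(k)}$, and our theorem also covers the transition between the two ranges. The upper bound is short. For the lower bound we build a game in which every approximate best-reply sequence either runs a long counter correctly or is absorbed at an equilibrium.

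The long sequence in that game breaks ties carefully. In Section 4 we give a second game, for constant $\eta$, in which the learners' own sampling noise breaks the ties. There the algorithm of [16] really does take $k^{\Omega(\log k)}$ stages.

## 2. Related Work

Pure best-reply sequences in matrix games have been studied closely, particularly for random payoffs [13, 15]. They have only polynomially many states. Exponentially long sequences are known in congestion games [8], where the state is the action profile of many distinguishable players. Fictitious play can be slow [1], and replicator dynamics can simulate Turing machines [5], but these processes retain accumulated history or exact real numbers. In our setting the agents are identical, and nothing can be relied on from one step to the next except a set of permitted actions. We know of no earlier superpolynomial lower bound for matching games that satisfy the hypothesis of [16].

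Our upper bound uses the sparse approximation of mixed strategies due to Althöfer [4] and Lipton, Markakis, and Mehta [17], in the sharp form of Reis and Rothvoss [22]. Alon, Lee, and Shraibman [3] study the resulting *cover number* of a matrix. A large cover number says only that there are many distinguishable states. We need a game that visits that many in order and never returns to one.

Similar exponents occur in the complexity of computing approximate equilibria. Rubinstein [23] proved a conditional quasi-polynomial lower bound, and Golowich [11] recently obtained conditional bounds with inverse-quadratic dependence on the accuracy. From this literature we take the idea of spreading an encoded string over a mixed strategy and enforcing the spread with a game like Althöfer's. Our bounds are unconditional, and the equilibria at which our sequences end are trivial to find.

Our counter uses expander codes [24], specifically the quasi-cyclic ones that Panteleev and Kalachev [20] build from the lifts of Agarwal et al. [2]. Computing under adversarial faults has been studied much more generally [6, 7]; we prove directly the special case we need. The way signs carry a vector in Section 3.5 is borrowed from one-bit compressed sensing [21].

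## 3. Theoretical Results

Throughout, $\|\cdot\|$ is the Euclidean norm, and implied constants are absolute.

### 3.1 Matching Games

A *matching game* is a matrix $M\in[-1,1]^{k\times k}$. Each agent meets a random opponent. If the population plays the distribution $\rho$, action $a$ has expected payoff $(M\rho)_a$. The set of $\eta$-best replies is
$$\mathit{ABR}_\eta(\rho)=\{a:(M\rho)_a\ge\max_b(M\rho)_b-\eta\}.$$

**Definition 3.1.** An *$\eta$-sequence* is a sequence $\rho_0,\rho_1,\dots$ with $\operatorname{supp}\rho_{t+1}\subseteq \mathit{ABR}_\eta(\rho_t)$ for all $t$. As in [16], $\rho_0$ is uniform unless we say otherwise. Its *convergence time* is the least $t$ from which it is constant. A game is *$\eta$-convergent* if every $\eta$-sequence has finite convergence time. Let $T(k,\eta)$ be the supremum of the convergence times of $\eta/2$-sequences in $\eta$-convergent $k$-action matching games.

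By Theorem 3.5 of [16], applied with tolerance $\eta/2$, stage learners with a small enough exploration rate track an $\eta/2$-sequence. So $T(k,\eta)$ bounds the number of stages they need.

The following lemma lets our constructions choose their starting point.

**Lemma 3.2.** *Let $M\in[-2,2]^{k'\times k'}$, let $\rho^*$ be a distribution, and let $k\ge2k'$. Then $M/12$ extends to a $k$-action game with entries in $[-\frac12,\frac12]$ in which the old actions earn $M\rho^*/12$ against the uniform distribution. For $0\le\eta<4$, its $\eta/12$-sequences are, apart from their initial term, the $\eta$-sequences of $M$ that start at $\rho^*$.*

*Proof.* Add $k-k'$ actions that always earn $-6$. Against each of them, give the old actions the payoff vector $(kM\rho^*-M\mathbf 1)/(k-k')$, whose entries lie in $[-6,6]$. The old actions then earn $M\rho^*$ against the uniform distribution. No new action is an $\eta$-best reply to that distribution, or to any distribution on old actions. Divide by 12. ∎

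### 3.2 An Upper Bound

**Lemma 3.3.** *Let $(\rho_t)$ be an $\eta/2$-sequence in an $\eta$-convergent game. If $s<t$ and $\operatorname{supp}\rho_{s+1}\subseteq \mathit{ABR}_{3\eta/4}(\rho_t)$, then the sequence is constant from time $s+1$.*

*Proof.* Follow $\rho_0,\dots,\rho_s$ by $\rho_{s+1},\dots,\rho_t$ repeated forever. This is an $\eta$-sequence, so it converges. Hence $\rho_{s+1}=\rho_t=:\rho$, and $\rho$ is supported in $B=\mathit{ABR}_{3\eta/4}(\rho)$.

Suppose $|B|\ge2$. Choose $\rho'\ne\rho$ supported in $B$ with $\|M\rho'-M\rho\|_\infty\le\eta/8$. Then $B\subseteq \mathit{ABR}_\eta(\rho')$, so $\rho_0,\dots,\rho_s,\rho,\rho',\rho,\rho',\dots$ is an $\eta$-sequence that does not converge. Thus $B$ is a single action, and the original sequence never leaves it. ∎

**Lemma 3.4.** *For $0<\eta\le1$, $\log T(k,\eta)=O(\min\{k,\eta^{-2}\log^2(2+k\eta^2)\})$.*

*Proof.* Take an $\eta/2$-sequence with convergence time $T$. By Lemma 3.3, the sets $\mathit{ABR}_{\eta/2}(\rho_t)$ for $t<T$ are distinct, so $T\le2^k$. By the same lemma, the vectors $M\rho_t$ for $t<T$ are more than $\eta/8$ apart in $\ell_\infty$.

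For $s\le k$, any convex combination of vectors in $[-1,1]^k$ is within $O(\sqrt{\log(2k/s)/s})$ in $\ell_\infty$ of an average of $s$ of them, repetitions allowed [22, Corollary 5]. Let $s=\lceil C\eta^{-2}\log(2+k\eta^2)\rceil$ with $C$ large. If $s>k$, the bound $2^k$ suffices. Otherwise each $M\rho_t$ is within $\eta/16$ of an average of $s$ columns of $M$, and these averages are distinct. Therefore
$$T\le\binom{k+s-1}{s}\le(2ek/s)^s\le(2+k\eta^2)^s.\qquad∎$$

### 3.3 A Robust Counter

A population will pass its state to the next stage with errors in a small constant fraction of places. We therefore need a counter that tolerates such errors.

**Definition 3.5.** A *counter* with $N$ cells has the following parts.

- Each cell holds a symbol from an alphabet $\Sigma$. Some symbols are *marked*.
- Each *wire* runs from a cell to a cell and carries a sign $\pm1$ determined by the symbol at its source. At most $D$ wires leave, and at most $D$ enter, each cell.
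- There is a set $Q$ of at most $N$ control states, including *halt*, and a map $\operatorname{next}:Q\times\{0,1\}\to Q$.
- Each control state assigns each cell a *rule*, which maps the signs on the entering wires to a symbol.

The run starts from a given state $q_0$ and contents $x_0\in\Sigma^N$. Applying the rules of $q_t$ to $x_t$ gives $x_{t+1}$. The next state is $q_{t+1}=\operatorname{next}(q_t,z_t)$, where $z_t=1$ exactly when $x_t$ has a marked cell. The *length* $H$ is the first time at which the state is *halt*. The counter is *$\gamma$-robust* if the following hold for all $t<H$.

- **(R1)** For every set $B$ of at most $\gamma N$ cells, there is a set $B'$ of at most $\gamma N/2$ cells such that every cell outside $B'$ computes its symbol in $x_{t+1}$ correctly, whatever signs are put on the wires leaving $B$.
- **(R2)** The number of marked cells in $x_t$ is zero or at least $4\gamma N$.

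**Lemma 3.6.** *There are fixed $\Sigma,D,\gamma,\kappa$ such that, for all large $n$, there is a $\gamma$-robust counter with $N=\kappa n2^n$ cells and length $2^{\Omega(N)}$.*

*Proof.* Let $\alpha=1/50$, $\gamma=\alpha/16$, and $\ell=2^n$. Fix a large multiple $d$ of 4. By the Gilbert–Varshamov bound, there is a linear code $C_0\subseteq\mathbb F_2^d$ defined by $d/4$ parity checks with distance at least $\alpha d$.

*The graph.* For all large $b$ there is a $d$-regular graph on $b$ vertices whose eigenvalues, other than the largest, have absolute value at most $3\sqrt d$ [10]. By [2, Theorem 2], a random $\mathbb Z_\ell$-lift of it has all new eigenvalues $O(\sqrt d)$ in absolute value, with probability at least $1-\ell e^{-\Omega(b/d^2)}$. Take $b=\kappa n$, with the integer $\kappa$ large in terms of $d$. We get a graph on $N=b\ell$ vertices whose nontrivial eigenvalues are at most $\alpha d/8$ in absolute value. It has a shift automorphism $\varphi$ of order $\ell$ acting freely on vertices and edges.

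For a vertex set $B$, let $B^\circ$ be the set of vertices with at least $\alpha d/2$ neighbors in $B$. The eigenvalue bound gives $\sum_u(\deg_B(u)-d|B|/N)^2\le(\alpha d/8)^2|B|$. Hence
$$|B|\le\alpha N/4\quad\Longrightarrow\quad|B^\circ|\le|B|/4.\tag{1}$$

*The code.* Order the edges at each vertex as in the base graph. Given an assignment of bits to edges, a vertex's *view* is the list of bits on its edges. Let $\mathcal C$ consist of the assignments whose views all lie in $C_0$.

Put $\omega=1+\varphi$. Since $\ell$ is a power of 2, the group ring of $\langle\varphi\rangle$ is $\mathcal R=\mathbb F_2[\omega]/(\omega^\ell)$. The code $\mathcal C$ is the kernel of an $\mathcal R$-linear map $\mathcal R^{bd/2}\to\mathcal R^{bd/4}$. By the Smith normal form, it contains a free submodule of rank $bd/4\ge n$. Fix $n$ of its basis elements. For $0\le a<\ell$, let $[a]$ be the sum of those selected by the binary digits of $a$. The codewords $\sum_{i<\ell}\omega^i[a_i]$ are distinct, and we let each represent the integer $\sum_i a_i\ell^i$.

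*The program.* Registers $X,Y,Z,W$ hold codewords. Initially $X$ represents $\ell^\ell-1$. While $X\ne0$, do the following.

1. Set $Y:=X$ and $W:=[1]$.
2. While $\omega Y\ne0$, set $Y:=\omega Y$ and $W:=\omega W$.
3. Try $a=1,\dots,\ell-1$ until $Y+\omega^{\ell-1}[a]=0$. Set $Z:=[a]+[a-1]$.
4. While $\omega W\ne0$, set $W:=\omega W$ and $Z:=\omega Z+[\ell-1]$.
5. Set $X:=X+Z$.

Suppose $a_i$ is the lowest nonzero digit of $X$. Step 2 ends with $Y=\omega^{\ell-1}[a_i]$ and $W=\omega^{\ell-1-i}[1]$. So step 3 finds $a_i$, and the loop in step 4 runs $i$ times. Step 5 then lowers digit $i$ by one and sets all lower digits to $\ell-1$. Each pass subtracts one, so the program halts after $\ell^\ell-1=2^{N/\kappa}-1$ passes.

To test whether an expression is zero, we write it to a fifth register and branch on that register. With step 3 unrolled, the program has $O(\ell)\le N$ control states.

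*The cells.* The cells are the vertices. Each holds its views of the five registers, and is marked if its view of the fifth is nonzero. Every assignment is a sum of registers, their shifts by $\varphi$, and a fixed codeword. So cell $u$ needs only the views at $u$ and $\varphi^{-1}u$. It receives each bit of these views by a wire from the other endpoint of the corresponding edge. It decodes each view to a nearest word of $C_0$ and then performs the assignment. Thus $D=10d$.

A view at a vertex outside $B^\circ$ is decoded correctly. By (1), (R1) holds with $B'=B^\circ\cup\varphi B^\circ$. If $B$ is the set of vertices at which a nonzero codeword has nonzero view, then $B\subseteq B^\circ$. So (1) forces $|B|>\alpha N/4=4\gamma N$, which gives (R2). ∎

### 3.4 Blocks, Prices, and Inspectors

We would like to divide the population into groups of fixed size, each optimizing over its own actions. Identical agents will not do this unaided. We add *prices*, which can make all groups equally attractive, and *inspectors*, which profit when the group sizes are wrong.

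For $R\ge1$, let
$$P_R=\{\theta\in\mathbb R^m:\|\theta\|_\infty\le1,\ \|\theta\|\le\sqrt R\},\qquad |x|_R=\max_{\theta\in P_R}\langle\theta,x\rangle.$$
The next lemma is a form of a theorem of Litvak et al. [18]. We include a proof by the $\varepsilon$-net method of Naszódi [19].

**Lemma 3.7.** *There is a set $G\subseteq\{\pm1\}^m$ of size at most $m2^{O(R)}$ whose convex hull contains $\frac12P_R$.*

*Proof.* Fix $\theta\in\frac12P_R$ and $x\ne0$. Let $g$ have independent $\pm1$ coordinates with means $\theta_i$, and put $Z=\langle g-\theta,x\rangle$. Each $g_i-\theta_i$ has kurtosis $(1+3\theta_i^2)/(1-\theta_i^2)\le3$, so $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives $(\mathbb E|Z|)^2\ge\mathbb EZ^2/3$. Since $\mathbb EZ^+=\mathbb E|Z|/2$, Cauchy–Schwarz gives $\Pr(Z\ge0)\ge1/12$.

The density of $g$ with respect to the uniform measure has second moment $\prod(1+\theta_i^2)\le e^{R/4}$. By Cauchy–Schwarz again, the half-space $\{g:\langle g,x\rangle\ge\langle\theta,x\rangle\}$ has uniform measure at least $p=e^{-R/4}/144$.

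Half-spaces have VC dimension at most $m+1$. So some set $G$ of $O((m/p)\log(1/p))$ sign vectors meets every half-space of measure at least $p$ [12]. No hyperplane then strictly separates a point of $\frac12P_R$ from $G$. ∎

**Definition 3.8.** A *core* is a set of actions divided into $m$ *blocks*, with a distinguished action *halt*, a payoff matrix $K$ with entries in $[-S,S]$ for some $S\ge1$, and target masses $\mu\in\mathbb R^m_{\ge0}$ summing to $\frac12$. A sequence $(\sigma_t)$ of nonnegative vectors on its actions is a *$\xi$-path* if the following hold for all $t$.

- **(P1)** The vector $\bar\sigma_t$ of block masses satisfies $|\bar\sigma_t-\mu|_R\le\xi$.
- **(P2)** Against $\sigma_t$, every action in $\operatorname{supp}\sigma_{t+1}$ earns within $\xi$ of the best action in its own block.

The *value vector* of $\sigma$ lists $\max_{a\in\beta}(K\sigma)_a$ for each block $\beta$.

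**Lemma 3.9.** *Let $0<\xi\le1$. Suppose that a core with $k_c$ actions has these two properties.*

1. *There is a $0$-path $\sigma_0,\dots,\sigma_H$ that never uses halt and whose value vectors lie in $S\cdot P_R$.*
2. *Every infinite $\xi$-path from $\sigma_0$ at some time gives halt mass greater than $\xi$.*

*Then, for every $k\ge2(k_c+2|G|+2)$, some $\xi/(48S)$-convergent $k$-action matching game has a $0$-sequence with convergence time greater than $H$.*

*Proof.* Add a price and an inspector for each $g\in G$, an alarm, and a sink. For a distribution $\rho$, let $\sigma$ be its restriction to the core, $\pi_g$ its mass on price $g$, and $\pi=\sum_g\pi_g$. The payoffs are as follows.

| Action | Payoff against $\rho$ |
|---|---|
| core action $a$ in block $\beta$ | $(K\sigma)_a/(4S)-\sum_g\pi_g\,g_\beta$ |
| price $g$ | $0$ |
| inspector $g$ | $\langle g,\bar\sigma-\mu\rangle$ |
| alarm | $\sigma(\mathit{halt})$ |
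| sink | $2-4\pi$ |

These are affine in $\rho$ and come from a matrix with entries in $[-2,2]$.

Let $\theta_t$ be the value vector of $\sigma_t$. By Lemma 3.7, we can extend $\sigma_t$ to a distribution $\rho_t$ with $\pi=\frac12$ and $\sum_g\pi_g\,g=\theta_t/(4S)$. Against $\rho_t$, the best actions of every block earn 0, and so does every action outside the core. Thus $\rho_0,\dots,\rho_H$ begins a $0$-sequence.

Now let $\eta=\xi/(4S)$ and take any $\eta$-sequence from $\rho_0$. Suppose it always uses a price. Since prices earn 0, no action ever earns more than $\eta$. The inspectors' payoffs and Lemma 3.7 give $|\bar\sigma-\mu|_R\le2\eta\le\xi$ at all times. Prices affect all actions of a block equally, so (P2) holds with $4S\eta=\xi$. The alarm's payoff gives $\sigma(\mathit{halt})\le\xi$ at all times. This contradicts property 2.

So at some time $\pi=0$. The sink then earns 2, and every other action earns at most $3/2$. The sequence moves to the sink and stays there. This also applies to the $0$-sequence above, which has not reached the sink by time $H$. Lemma 3.2 completes the proof. ∎

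### 3.5 Storing the Counter in a Population

The blocks that hold the counter will have mass far below the tolerance, so they cannot be read one at a time. Instead we read dense linear combinations of them. We use a bounded-entry version of the almost isometric embedding of $\ell_2$ into $\ell_1$ [9].

**Lemma 3.10.** *For every $\delta\in(0,1)$ there is an integer $S$ such that, for every $L$, some $\Phi\in[-S,S]^{SL\times L}$ has operator norm at most $S\sqrt L$ and satisfies*
$$(1-\delta)\|v\|\le\frac{\|\Phi v\|_1}{SL}\le\|v\|\qquad\text{for all }v\in\mathbb R^L.$$

*Proof.* Let $\delta'$ be a small multiple of $\delta$. Take independent entries $Z\mathbf 1_{|Z|\le b}$, where $Z$ is standard normal and $b$ satisfies $\mathbb EZ^2\mathbf 1_{|Z|>b}\le\delta'^2$. For a unit vector $v$, the variables $|(\Phi v)_\lambda|$ are independent and $O(b)$-subgaussian, with mean within $\delta'$ of $\sqrt{2/\pi}$. Their average is therefore within $2\delta'$ of $\sqrt{2/\pi}$, except with probability $2\exp(-\Omega(\delta'^2SL/b^2))$.

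For large $S$, take a union bound over a $\delta'$-net of the sphere of size at most $(3/\delta')^L$. Since $v\mapsto\|\Phi v\|_1$ is a seminorm, the estimate extends to the whole sphere with error $O(\delta')$. The standard bound for matrices with independent bounded centered entries gives operator norm $O(b\sqrt{SL})$ with probability at least $3/4$. Rescale by a factor close to $\sqrt{\pi/2}$. ∎

Take a counter from Lemma 3.6 and an integer $r\ge1$ with $r^2\le N$. Put
$$L=\lceil N/r^2\rceil,\qquad J=Dr,\qquad R=r+J+2,$$
so that $N\le Lr^2\le2N$. Fix $\delta>0$ with $64D\sqrt\delta\le\gamma/32$, and take $S$ and $\Phi$ from Lemma 3.10. Then fix $0<\zeta\le\delta/4$ with $400DS\zeta\le\gamma/32$. The numbers $\delta,S,\zeta$ are absolute constants. Let $\xi=\zeta/\sqrt L$.

Divide the cells into groups of at most $r$, indexed by $(i,p)$ with $1\le i\le r$ and $1\le p\le L$. By König's edge-coloring theorem, we can color the wires with $J$ colors so that the wires leaving any group have distinct colors, as do the wires entering any group.

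The core has four kinds of blocks.

- **Holders.** Each group $(i,p)$ has a block with target mass $1/(8rL)$. An action $a=(\psi,b)$ specifies an arbitrary rule for each cell of the group, and a sign $b_e$ for each entering wire $e$. It *displays* the symbols obtained by applying $\psi$ to $b$. Let $\operatorname{mk}(a)$ count the marked symbols displayed. Let $o_j(a)$ be the sign these symbols put on the outgoing wire of color $j$, or 0 if there is no such wire.
- **Relays.** Each $(j,\lambda)$ with $1\le j\le J$ and $1\le\lambda\le SL$ has a block with target mass $1/(8JSL)$ and actions $y\in\{\pm1\}^r$.
- **Control.** One block has target mass $1/8$ and action set $Q$. It contains *halt*.
- **Test.** One block has target mass $1/8$ and action set $Q\times\{0,1\}$.

All entries of $K$ are zero except the following.

| Action | Opponent | Payoff |
|---|---|---|
| relay $y$ in $(j,\lambda)$ | holder $a$ in $(i,p)$ | $y_i\,\Phi_{\lambda p}\,o_j(a)$ |
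| holder $(\psi,b)$ | relay $y$ in $(j,\lambda)$ | $b_e\,\Phi_{\lambda p}\,y_i$, if a wire $e$ of color $j$ enters the holder's group from $(i,p)$ |
| holder $(\psi,b)$ | test $(q,z)$ | $-1$ if $\psi$ differs from the rules assigned by $q$ |
| test $(q,z)$ | control $q'$ | $-1$ if $q\ne q'$ |
| test $(q,z)$ | holder $a$ | $z\big(\operatorname{mk}(a)/r-2\gamma N/(Lr^2)\big)$ |
| control $q$ | test $(q',z)$ | $-1$ if $q\ne\operatorname{next}(q',z)$ |

There are $O(rL)$ blocks and $L2^{O(r)}$ actions, and all entries lie in $[-S,S]$.

We say that a path *starts correctly* if, at time 0, the control block uses only $q_0$ and all holders in use display $x_0$.

**Lemma 3.11.** *On a $\xi$-path that starts correctly, for every $t\le H$, the control block at time $2t$ uses only $q_t$ and has mass greater than $\xi$.*

*Proof.* Let $w_{ip}$ and $w'_{j\lambda}$ be the masses of the holder and relay blocks divided by their targets. Partition the blocks into $R$ classes: the holders by $i$, the relays by $j$, and two singletons. A vector with norm at most 1 on each class lies in $P_R$. So (P1) gives, at every time,
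$$\sum_i\|w_i-\mathbf 1\|\le8\zeta r\sqrt L,\qquad\sum_j\|w'_j-\mathbf 1\|\le8\zeta JS\sqrt L.\tag{2}$$
In particular, $\sum_{i,p}|w_{ip}-1|\le8\zeta rL$. The control and test blocks each have mass at least $1/8-\xi>\xi$.

Probabilities and expectations below refer to the conditional distribution within a block. For a block of mass zero, use any best action against the preceding term of the path; for a holder block at time 0, use an action displaying $x_0$.

Let $\operatorname{err}(u)$ be the probability that the symbol displayed for cell $u$ at time $2t$ differs from $x_t(u)$. We prove by induction that the control block at time $2t$ uses only $q_t$, and that some set $B_t$ satisfies
$$|B_t|\le\gamma N/2,\qquad\sum_{u\notin B_t}\operatorname{err}(u)\le\gamma N/16.\tag{3}$$
This holds for $t=0$. Assume it for some $t<H$. From now on $w$ refers to time $2t$, and $w'$ to time $2t+1$.

*Step 1: the control is exact.* Against $\sigma_{2t}$, the advantage of $z=1$ over $z=0$ is
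$$\frac1{8Lr^2}\sum_{i,p}w_{ip}\Big(\mathbb E_{ip}\operatorname{mk}-\frac{2\gamma N}{Lr}\Big).$$
Replacing every $w_{ip}$ by 1 changes the sum by at most $8\zeta r^2L\le16\zeta N$. By (3), replacing the displayed symbols by $x_t$ changes it by at most a further $9\gamma N/16$. The sum is then the number of marked cells in $x_t$ minus $2\gamma N$.

By (R2), the correct value $z_t$ is therefore better by at least $\gamma N/(8Lr^2)\ge\gamma/16>\xi$. So the test block at time $2t+1$ uses only $(q_t,z_t)$. At time $2t+2$, the control block uses only $q_{t+1}$, and the holders use only the rules of $q_t$.

*Step 2: the relays encode the wires.* Define $v^{ij}\in\mathbb R^L$ by $v^{ij}_p=w_{ip}\,\mathbb E_{ip}\,o_j$. Then $\|v^{ij}\|\le\|w_i\|$, so $\sum_{i,j}\|v^{ij}\|\le2Jr\sqrt L$. Against $\sigma_{2t}$, relay $y$ in block $(j,\lambda)$ earns
$$\frac1{8rL}\sum_iy_i(\Phi v^{ij})_\lambda.$$
Let $y^{ij}_\lambda$ be the mean of $y_i$ in that block at time $2t+1$, and put $f^{ij}=\Phi^{\mathsf T}y^{ij}/(SL)$. The upper inequality of Lemma 3.10 gives $\|f^{ij}\|\le1$ by duality. Averaging (P2) over $\lambda$ and summing over $j$ gives
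$$\sum_{i,j}\Big(\frac{\|\Phi v^{ij}\|_1}{SL}-\langle f^{ij},v^{ij}\rangle\Big)\le8\zeta Jr\sqrt L.$$
So the nonnegative numbers $\Delta_{ij}=\|v^{ij}\|-\langle f^{ij},v^{ij}\rangle$ sum to at most $(8\zeta+2\delta)Jr\sqrt L\le4\delta Jr\sqrt L$. Expanding the square shows that $\big\|\,\|v^{ij}\|f^{ij}-v^{ij}\big\|^2\le2\|v^{ij}\|\Delta_{ij}$. By Cauchy–Schwarz,
$$\sum_{i,j}\big\|\,\|v^{ij}\|f^{ij}-v^{ij}\big\|\le4\sqrt\delta\,Jr\sqrt L.\tag{4}$$

The holders see the relays with their actual masses. So put $h^{ij}=\Phi^{\mathsf T}(w'_j\circ y^{ij})/(SL)$, where $\circ$ is the coordinatewise product. By (2) and the operator norm bound,
$$\sum_{i,j}\|h^{ij}-f^{ij}\|\le8\zeta SJr.\tag{5}$$

*Step 3: few wires are misread.* For a wire $e$ of color $j$ leaving group $(i,p)$, write $v_e=v^{ij}_p$ and $h_e=h^{ij}_p$. Let $s_e$ be its correct sign under $x_t$. Against $\sigma_{2t+1}$, the part of a holder's payoff that depends on $b$ is
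$$\frac1{8J}\sum_eb_eh_e,\tag{6}$$
summed over the wires entering its group.

Let $B$ consist of $B_t$, the cells with $\operatorname{err}(u)>1/4$, and the cells in groups with $w_{ip}<1/2$. Then
$$|B|\le\gamma N/2+\gamma N/4+32\zeta N\le\gamma N.$$
Call a wire *good* if its source is outside $B$. A good wire has $s_ev_e\ge1/4$. Call a good wire *faint* if $s_eh_e<1/(16\sqrt L)$.

By (2), at most $8\zeta r$ indices $i$ have $\|w_i\|>2\sqrt L$. Their groups send at most $8\zeta JrL$ wires. For any other faint wire, the corresponding coordinate of $\|v^{ij}\|h^{ij}-v^{ij}$ exceeds $1/8$ in absolute value. By (4), (5), and $\|\cdot\|_1\le\sqrt L\|\cdot\|$, there are at most
$$8\sqrt L\,\big(4\sqrt\delta\,Jr\sqrt L+2\sqrt L\cdot8\zeta SJr\big)=(32\sqrt\delta+128\zeta S)JrL$$
such wires.

By (6), misreading a good wire that is not faint costs at least $1/(64J\sqrt L)$. By (P2), a holder action used at time $2t+2$ misreads at most $64\zeta J$ of these. There are $rL$ holder blocks, and $JrL\le2DN$. So the expected total number of misread good wires is at most
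$$(32\sqrt\delta+200\zeta S)\cdot2DN\le\gamma N/16.$$

Let $B_{t+1}$ be the set $B'$ given by (R1). A cell outside $B_{t+1}$ is displayed incorrectly only if a good wire entering it is misread. Each wire enters one cell, so (3) holds for $t+1$. ∎

**Lemma 3.12.** *The core has both properties required by Lemma 3.9, with $H$ the length of the counter.*

*Proof.* Holders and the control block are paid only against relays and the test block, and conversely. In what follows, every block puts exactly its target mass on one action.

Let $U_0$ choose $q_0$ and holders that display $x_0$, using constant rules. Let $V_t$ choose a best action against $U_t$ in each relay block and the test block. Let $U_{t+1}$ choose a best action against $V_t$ in each holder block and the control block. Then
$$(U_0,V_0),\ (U_1,V_0),\ (U_1,V_1),\ (U_2,V_1),\dots$$
is a $0$-path that starts correctly. By Lemma 3.11, it does not use *halt* before time $2H-1>H$. The same lemma gives property 2.

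It remains to bound the value vector $\theta$ of each term. Clearly $\|\theta\|_\infty\le S$. Define $v^{ij}$ and $h^{ij}$ from this term as in the previous proof. All weights equal 1, so $\|v^{ij}\|\le\sqrt L$ and $\|h^{ij}\|\le1$.

For each $j$, the values of the relay blocks $(j,\cdot)$ form a vector of norm at most $\sum_i\|\Phi v^{ij}\|/(8rL)\le S/8$. A holder block has value $\sum_e|h_e|/(8J)$, with at most $J$ terms in the sum. So the squared holder values total at most $\sum_{i,j}\|h^{ij}\|^2/(64J)\le r/64$. The two remaining values have absolute value at most 1. Hence
$$\|\theta\|^2\le JS^2/64+r/64+2\le S^2R.\qquad∎$$

### 3.6 Convergence-Time Theorem

**Theorem 3.13.** *There are constants $k_0$ and $\eta_0>0$ such that, uniformly over $k\ge k_0$ and $0<\eta\le\eta_0$,*
$$\log T(k,\eta)=\Theta\big(\min\{k,\ \eta^{-2}\log^2(2+k\eta^2)\}\big).$$
*The lower bound is attained by a sequence of exact best replies.*

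*Proof.* The upper bound is Lemma 3.4. Lemmas 3.6, 3.7, 3.9, and 3.12 give constants $C\ge1\ge c>0$ with the following property. Let $N$ be a counter size from Lemma 3.6, let $r^2\le N$, and let $L=\lceil N/r^2\rceil$. Whenever $k\ge L2^{Cr}$, some $c/\sqrt L$-convergent $k$-action game has a $0$-sequence with convergence time $2^{\Omega(N)}$.

Given $k$ and $\eta$, put
$$L^*=\big\lfloor\min\{c^2/\eta^2,\ k/2^C\}\big\rfloor,\qquad r=\big\lfloor C^{-1}\log_2(k/L^*)\big\rfloor\ge1.$$
The choice of $k_0$ and $\eta_0$ makes $L^*$ as large a constant as we need. Consecutive counter sizes differ by a factor of at most 4, so one of them satisfies $r^2\le L^*r^2/4\le N\le L^*r^2$. Then $L\le L^*$, so $k\ge L2^{Cr}$ and $\eta\le c/\sqrt L$. The resulting game is $\eta$-convergent, and $\log T(k,\eta)=\Omega(L^*r^2)$.

If the second term attains the minimum defining $L^*$, this is $\Omega(k)$. Otherwise $L^*=\Omega(\eta^{-2})$ and $k/L^*\ge\max\{2,k\eta^2\}$, so $r=\Omega(\log(2+k\eta^2))$. ∎

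## 4. Results for Stage Learners

We now show that learners can follow a long sequence without any help in breaking ties.

We use the model of [16], with countably many agents. An *$\epsilon$-stage learner* starts with a uniformly random base action. In each of the $\tau=\lceil1/\epsilon^2\rceil$ rounds of a stage, it plays its base action with probability $1-\epsilon$, and otherwise a uniformly random other action. Its next base action is the one with the highest average payoff during the stage. We break ties between averages uniformly at random, and take realized payoffs to be independent $\pm1$ variables with mean $(M\rho)_a$. By the strong law of large numbers, population fractions almost surely equal the corresponding probabilities.

**Theorem 4.1.** *There is a constant $c>0$ such that, for all large $k$, some $\frac1{100}$-convergent $k$-action matching game has the following property. For every $\epsilon\le k^{-2}$, a population of $\epsilon$-stage learners almost surely fails to play a $\frac1{13}$-Nash equilibrium in each of the stages $1,\dots,\lfloor k^{c\log k}\rfloor$.*

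*Proof.* *The game.* Regard a symmetric matrix $X\in\mathbb F_2^{n\times n}$ as a tape of $n(n+1)/2$ bits. Take a one-head machine that counts in binary on this tape and halts after $H>2^{n^2/2}$ steps. Its *mode* $s$ consists of its internal state, its head position, and the parity of the time. There are $O(n^2)$ modes. Write $(s_t,X_t)$ for its run.

Let $f_s$ be a standard basis vector such that the column $Xf_s$ contains the scanned bit. The pair $(s,Xf_s)$ determines whether the machine halts. If it does not, the pair also determines the next mode and the symmetric matrix $\Delta$ that is added to $X$.

By the Gilbert–Varshamov bound, there are $c_1,\dots,c_r\in\mathbb F_2^n$, with $r=O(n)$, such that every $v\ne0$ has $\langle v,c_j\rangle=1$ for at least $r/4$ indices $j$. There are three kinds of actions.

- A *worker* is a tuple $(i,s,y,z)$, where $i\le r$ is an index, $s$ is a mode, and $y,z\in\mathbb F_2^n$. It earns 1 against a worker $(j,s',y',z')$ if $(s',z')$ prescribes next mode $s$ and a change $\Delta$ with
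$$\langle y,c_j\rangle=\langle y'+\Delta c_j,\,c_i\rangle,\qquad\langle z,c_j\rangle=\langle y'+\Delta c_j,\,f_s\rangle.$$
In all other cases it earns 0.
- There is an *inspector* for each set $I$ of at most $3r/4$ indices. It earns $9/8$ against workers with index in $I$, and $1/8$ otherwise.
- The *sink* earns 0 against workers and 1 otherwise.

Let $W_t=\{(i,s_t,X_tc_i,X_tf_{s_t}):i\le r\}$ for $t\le H$, and let $W_{H+1}=\emptyset$. Suppose $t<H$ and the opponent is the member of $W_t$ with index $j$. Then $y'+\Delta c_j=X_{t+1}c_j$. Since $X_{t+1}$ is symmetric, the conditions for earning 1 become
$$s=s_{t+1},\qquad\langle y+X_{t+1}c_i,\,c_j\rangle=0,\qquad\langle z+X_{t+1}f_s,\,c_j\rangle=0.$$
So each member of $W_{t+1}$ earns 1 against all of $W_t$. Every other worker earns 1 against at most $3r/4$ members of $W_t$. All workers earn 0 against $W_H$.

*Convergence.* Suppose the workers in $\operatorname{supp}\rho$ all lie in $W_t$. Take a worker outside $W_{t+1}$, and let $I$ index the members of $W_t$ against which it earns 1. Inspector $I$ beats it by at least $1/8$ against $\rho$.

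Thus, for $\eta<1/8$, an $\eta$-sequence that starts from the uniform distribution on $W_0$ uses no worker outside $W_t$ at time $t$. It uses no workers at time $H+1$, and only the sink afterwards.

The game has $2^{O(n)}$ actions. Choose $n=\Theta(\log k)$ so that it has at most $k/2$, and apply Lemma 3.2. The resulting game is $\eta$-convergent for every $\eta<1/96$. Against the uniform distribution on $W_t$, with $t<H$, the members of $W_{t+1}$ now earn $1/12$ and beat every other action by at least $1/96$.

*The learners.* Let $\nu_t$ be the distribution of base actions in stage $t$. We claim that, for an absolute constant $C$ and $1\le t\le H$,
$$\nu_t(W_t)\ge1-\epsilon,\qquad\|\nu_t-\operatorname{unif}(W_t)\|_1\le C\sqrt\epsilon.\tag{7}$$

First suppose that, in stage $t$, every member of $W_{t+1}$ beats every other action by $1/100$. Each action is sampled at least $1/(k\epsilon)\ge\epsilon^{-1/2}$ times in expectation. By the Chernoff and Hoeffding bounds, an agent chooses an action outside $W_{t+1}$ with probability at most $O(k)\exp(-\Omega(\epsilon^{-1/2}))$. This is at most $\epsilon$ for large $k$, because $k\le\epsilon^{-1/2}$.

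In stage 0 play is uniform, so this applies. The members of $W_1$ have equal means and are chosen equally often by symmetry. This proves (7) for $t=1$.

Now assume (7) for some $t<H$. Play in stage $t$ is within $C\sqrt\epsilon+2\epsilon$ of $\operatorname{unif}(W_t)$. For large $k$ the required gap holds, so $\nu_{t+1}(W_{t+1})\ge1-\epsilon$.

The members of $W_{t+1}$ earn the same against each member of $W_t$, and play puts mass at most $2\epsilon$ elsewhere. Their means therefore differ by at most $2\epsilon$, however the mass is divided within $W_t$.

Consider an agent whose base action is in $W_t$, which is disjoint from $W_{t+1}$ by parity. It samples $W_{t+1}$ at most $\epsilon\tau\le2/\epsilon$ times in expectation. Replace the means of the members of $W_{t+1}$ by the largest of them. All means lie in $[-\frac12,\frac12]$, so each affected sample contributes $O(\epsilon^2)$ to the relative entropy between the two laws of the agent's observations. By Pinsker's inequality, these laws are within $O(\sqrt\epsilon)$ in total variation.

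With equal means, the agent chooses all members of $W_{t+1}$ with equal probability. The constant in this estimate does not depend on $C$, so (7) holds for $t+1$ if $C$ is large enough.

Finally, members of $W_t$ earn 0 against one another, again by parity. In stage $t$, for $1\le t<H$, the population therefore earns $O(\epsilon)$ on average, while a member of $W_{t+1}$ would earn $1/12-O(\epsilon)$. Since $H=k^{\Omega(\log k)}$, the theorem follows. ∎

By Lemma 3.4 and the theorem of [16], the number of stages in Theorem 4.1 is optimal up to the constant $c$.

## 5. Discussion

#### Generic Games

The ties in Theorem 4.1 need not be exact. For fixed $\epsilon$, the distributions $\nu_1,\dots,\nu_H$ depend continuously on $M$. All nearby games are $\frac1{100}$-convergent, since $1/100<1/96$. So for each $\epsilon\le k^{-2}$, slow learning occurs on an open set of games. This set contains generic games, whose exact best-reply sequences converge within $k$ steps. The generic bound describes learners only when they can resolve the payoff gaps.

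#### The Number of Agents

A population of $n$ agents playing pure actions has at most $k^n$ action distributions. By Lemma 3.3, an $\eta/2$-sequence of such distributions in an $\eta$-convergent game converges within $k^n$ steps. The sequence $\operatorname{unif}(W_t)$ of Section 4 needs only $O(\log k)$ agents. Thus additional agents, which were found in [16] to reduce noise, also permit longer sequences.

#### Other Anonymous Games

The model of [16] allows any Lipschitz utility. In that generality, convergence can take $2^{\Omega(k)}$ steps at constant tolerance.

Choose $H=2^{\Omega(k)}$ sets $A_t\subseteq\{1,\dots,k-1\}$ of size $\lfloor k/100\rfloor$, any two sharing at most a quarter of their elements. Let $\nu_t$ be uniform on $A_t$, let $\nu_0$ be uniform on all actions, and let $A_{H+1}=\emptyset$. Give action $k$ utility $1/4$. Give each other action $a$ the 1-Lipschitz utility
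$$\sum_{t:\,a\in A_{t+1}}\max\{0,\ \tfrac12-\|\rho-\nu_t\|_1\}.$$
For $\eta<1/4$, every $\eta$-sequence is supported in $A_t\cup\{k\}$ at time $t\ge1$, and so ends at action $k$. Yet $\nu_0,\dots,\nu_H$ begins a $0$-sequence. The quasi-polynomial upper bound therefore depends on the linear payoffs of random matching.

#### Open Questions

We do not know whether stage learners themselves can attain the factor $\eta^{-2}$ in Theorem 3.13. Our long sequence needs a suitable mixture of prices at each step, and learners have no reason to supply it. Also, our games are shown to converge from the uniform start used in [16]. The upper bound holds for any fixed start, but we have not proved the lower bounds for games required to converge from every start.

## 6. Conclusion

In matching games, convergence of all approximate best-reply sequences carries a quantitative guarantee. At fixed tolerance the convergence time is quasi-polynomial in the number of actions, and we have determined its logarithm up to a constant factor at every small tolerance. Stage learners can need quasi-polynomially many stages. A designer who wants a polynomial guarantee must therefore ask more of the game than convergence of its best-reply dynamics.
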